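# The Optimal Proximity Bound for Graphic Constraint Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—For $A\in\mathbb Z^{m\times(m+1)}$ of rank $m$ and $b\in\mathbb Z^m$, Williams showed that every vertex of $P(A,b)=\{x\ge 0: Ax=b\}$ lies within $\ell_\infty$-distance $\Delta(A)/\gcd(A)-1$ of a feasible integer point, provided one exists. The bases of such a matrix are the spanning trees of a graph with one cycle. We prove the same bound, for all $m<n$, whenever the bases of $A$ are the spanning trees of a graph. For these matrices the bound is sharp, and it also holds between optimal vertices and optimal integer solutions. We further show that they satisfy the strong Hilbert basis conjecture, which is known to fail for general matrices.

**Keywords:** Integer programming, proximity, graphic matroid, network flow, Hilbert basis.

## 1. Introduction

Throughout, $A\in\mathbb Z^{m\times n}$ has rank $m<n$, and $b\in\mathbb Z^m$. For $\tau\subset\{1,\dots,n\}$, let $A_\tau$ consist of the columns indexed by $\tau$. We call $\tau$ a *basis* if $A_\tau$ is square and nonsingular. Let $\Delta(A)$ be the largest absolute value of an $m\times m$ subdeterminant, let $\gcd(A)$ be the greatest common divisor of these subdeterminants, and put
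$$\delta(A)=\Delta(A)/\gcd(A).$$
Suppose that the polyhedron
$$P=P(A,b)=\{x\in\mathbb R^n_{\ge0}:Ax=b\}$$
contains an integer point. Its *(maximum) vertex distance* is
$$d(A,b)=\max_{x^*}\ \min_{z\in P\cap\mathbb Z^n}\|x^*-z\|_\infty,$$
where $x^*$ runs over the vertices of $P$. More generally, given $c\in\mathbb Q^n$, one asks how close an optimal solution of the integer program
$$\min\{c^Tx:x\in P\cap\mathbb Z^n\}\tag{1}$$
can be chosen to an optimal vertex of its linear relaxation.

For arbitrary matrices, the argument of Cook et al. [5] bounds this distance by $(n-m)\delta(A)$. Celaya et al. [4] lowered the factor $n-m$ to $(4(n-m)+2)/9$ for $n-m\ge2$. Aliev et al. [1] obtained the bound $\sqrt{\det(AA^T)}/\gcd(A)-1$, even in the Euclidean norm. Here the largest subdeterminant is replaced by the Euclidean length of the vector of all $m\times m$ subdeterminants.

The sharp bound $\delta(A)-1$ is known when some parameter is very small. Aliev, Henk and Oertel [2] proved it for the vertex distance when $m=1$, and Williams [15] did so when $n=m+1$. It holds when $\delta(A)\le2$ (see [4, Theorem 6]), and Kuhlmann and Xu [10] recently established it for optimal solutions when $m\le2$.

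The scenarios of [2] and [15] have a common combinatorial description. Call $A$ *graphic* if its bases are the spanning trees of a connected graph with edge set $\{1,\dots,n\}$, where loops and parallel edges are allowed. If $m=1$, the graph has two nodes. If $n=m+1$, it is a cycle, formed by the support of a nonzero kernel vector, with pendant edges attached. This suggests a question: does Williams' bound survive when the single cycle is replaced by an arbitrary graph? Our main result shows that it does.

**Theorem 1.** *Let $A\in\mathbb Z^{m\times n}$ be graphic of rank $m<n$, let $b\in\mathbb Z^m$, and suppose that $P\cap\mathbb Z^n\ne\emptyset$. Then*
$$d(A,b)\le\frac{\Delta(A)}{\gcd(A)}-1.\tag{2}$$
*Moreover, if $c\in\mathbb Q^n$ and the vertex $x^*$ minimises $c^Tx$ over $P$, then (1) has an optimal solution $z$ with $\|x^*-z\|_\infty\le\Delta(A)/\gcd(A)-1$.*

The hypothesis concerns only which maximal subdeterminants vanish, and each of $m$, $n-m$ and $\delta(A)$ may be arbitrarily large. As Section 2 explains, the programs covered are network flow problems in which each arc must carry a multiple of its own batch size. Integer upper bounds on the variables are also covered, since adding one with its slack variable subdivides an edge and preserves $\delta(A)$. Theorem 1 and the two-row theorem of [10] do not contain each other: a two-row matrix is graphic only if its columns lie on at most three lines through the origin.

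Equality in (2) occurs for every connected graph containing a cycle $C$ that is not a loop, and for every value $k\ge2$ of $\delta(A)$. Choose $f\in C$, and orient the graph so that $C\setminus\{f\}$ is a directed path from the tail of $f$ to its head. Obtain $A$ from the incidence matrix by deleting one row and multiplying every column except $A_f$ by $k$. Then $\Delta(A)=k^m$ and $\gcd(A)=k^{m-1}$.

For $b=(k-1)A_f$, the polyhedron $P$ contains an integer point. It has a vertex with entries $(k-1)/k$ on $C\setminus\{f\}$ and $0$ elsewhere. Reducing $Az=b$ modulo $k$ shows that $z_f\ge k-1$ for every $z\in P\cap\mathbb Z^n$. Hence $d(A,b)\ge k-1=\delta(A)-1$.

As in [15], we obtain a bound on the *integer programming gap* $\operatorname{Gap}(c,A)$. This is the largest difference between the optimal values of (1) and its relaxation, over all integral $b$ for which (1) is feasible and bounded. The inequality $c^T(z-x^*)\le\|c\|_1\|z-x^*\|_\infty$ gives the following.

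**Corollary 1.** *If $A$ is graphic and $c\in\mathbb Q^n$, then*
$$\operatorname{Gap}(c,A)\le\left(\frac{\Delta(A)}{\gcd(A)}-1\right)\|c\|_1.$$

Our second result shows that the minimal solutions of a homogeneous graphic system are governed by its $m\times(m+1)$ submatrices. For $\tau=\{i_0<\dots<i_m\}$, define $\rho^\tau\in\ker A$ by
$$\rho^\tau_{i_k}=(-1)^k\,\frac{\det A_{\tau\setminus\{i_k\}}}{\gcd(A)}\qquad(0\le k\le m),$$
with all other entries zero. Let $\mathcal R(A)$ be the set of nonnegative vectors of the form $\pm\rho^\tau$. The *Hilbert basis* of $\ker A\cap\mathbb Z^n_{\ge0}$ consists of its nonzero elements that are not sums of two nonzero elements.

**Theorem 2.** *If $A$ is graphic, then every element $h$ of the Hilbert basis of $\ker A\cap\mathbb Z^n_{\ge0}$ lies in $\operatorname{conv}(\{0\}\cup\mathcal R(A))$. In particular, $\|h\|_\infty\le\Delta(A)/\gcd(A)$.*

The case $m=1$ is a theorem of Sissokho [14]. The statement for all matrices is the strong Hilbert basis conjecture of Henk, Kuhlmann and Weismantel [8], which Kuhlmann and Xu [10] refuted already for $m=2$. We do not know whether Theorems 1 and 2 extend from graphic to regular matroids.

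The proof of Theorem 1 ends by applying the pigeonhole principle to a walk of partial sums, as in Lambert [11] and Eisenbrand and Weismantel [6]. It also uses the standard device of rounding along cycles and paths of fractional edges (see [7]). The main work is to confine the walk to at most $\delta(A)$ lattice points. The proof of Theorem 2 borrows the cyclic orders of the rotor-router model [9]. For $m=1$, it reduces to an inequality of Sissokho [13] and to the way that inequality is used in [10].

## 2. Proof of Theorem 1

We first pass to a network. Two matrices over a field that represent the same binary matroid differ by row operations and nonzero column scalings ([3]; see also [12, Chapter 6]). Graphic matroids are binary, so a graphic matrix can be written as
$$A=QD\operatorname{diag}(w),$$
where $Q$ is a nonsingular rational matrix and $D$ is the incidence matrix of a connected digraph $G$ with one row deleted. By reversing arcs and rescaling $Q$, we may take the *weights* $w_e$ to be positive integers.

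For a real vector $x$ indexed by the arcs, the *flow* on $e$ is $w_ex_e$, and the *excess* of a node $i$ is
$$\partial x(i)=\sum_{e\text{ enters }i}w_ex_e-\sum_{e\text{ leaves }i}w_ex_e.$$
The excesses sum to zero. We call $x$ a *circulation* if $\partial x=0$, which is equivalent to $Ax=0$.

Put $w(S)=\prod_{e\in S}w_e$. Let $\Delta(G)$ and $\gcd(G)$ be the maximum and the greatest common divisor of $w(T)$ over all spanning trees $T$, and let $\delta(G)$ be their quotient. Since $|\det A_T|=|\det Q|\,w(T)$, we have $\delta(G)=\delta(A)$. Paths, cycles and trees ignore the orientation unless they are called directed.

**Lemma 1.** *Let $G'$ be a connected subgraph of $G$. There is a set $R$ of arcs outside $G'$ that extends every spanning tree of $G'$ to one of $G$. Moreover, $\gcd(G)$ divides $w(R)\gcd(G')$, and $\delta(G')\le\delta(G)$.*

*Proof.* Contract $G'$ to a node and let $R$ be a spanning tree of the resulting graph. For every spanning tree $T$ of $G'$, the number $w(R)w(T)$ is divisible by $\gcd(G)$ and is at most $\Delta(G)$. Both claims follow. □

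The next lemma is a familiar property of the greedy algorithm.

**Lemma 2.** *Give each edge $e$ of a connected graph on $\{0,\dots,m\}$ a real value $\omega_e$. For $i\ge1$, let $\beta_i$ be the maximum, over all paths from $i$ to a smaller node, of the least value on the path. Then $\beta_1+\dots+\beta_m$ is the maximum of $\sum_{e\in T}\omega_e$ over all spanning trees $T$.*

*Proof.* Fix $t\in\mathbb R$ and keep only the edges with $\omega_e\ge t$. We have $\beta_i\ge t$ exactly when $i$ is not the smallest node of its component. The number of such $i$ is $m+1$ minus the number of components. This is also the number of edges with $\omega_e\ge t$ in a greedy maximum spanning tree. Since $t$ is arbitrary, the $\beta_i$ are the values on that tree, in some order. □

Theorem 1 will follow quickly from the next statement.

**Proposition 1.** *Let $u$ be a real circulation on $G$ with $\|u\|_\infty>\delta(G)-1$. Then there is a nonzero integer circulation $h$ such that $h_eu_e\ge0$ and $|h_e|\le\lceil|u_e|\rceil$ for every arc $e$.*

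*Proof.* **Step 1: reduction to an acyclic flow.** By reversing arcs, we may assume that $u\ge0$. Fix an arc $a$ with $u_a>\delta(G)-1$. If $a$ is a loop, its unit vector is the required $h$, so assume that it is not.

While the support of $u$ contains a directed cycle avoiding $a$, reduce the flow around that cycle until an entry vanishes. Then replace $G$ by the subgraph formed by the support of $u$. This subgraph is a union of directed cycles through $a$, so it is connected. By Lemma 1, the inequality $u_a>\delta(G)-1$ persists. It suffices to find $h$ for this new instance.

The digraph $H=G-a$ is acyclic, and it is a union of directed paths from the head of $a$ to the tail of $a$. Reusing the letter $m$, label its nodes $0,\dots,m$ so that every arc of $H$ leads to a smaller node. Then $a$ leads from $0$ to $m$.

**Step 2: a box containing few excess vectors.** For $1\le i\le m$, define
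$$W_i=\max_{\pi\subset H}\ \min_{e\in\pi}w_e,\qquad g_i=\gcd_{\pi\subset G}\ \operatorname{lcm}\{w_e:e\in\pi\},$$
where $\pi$ runs over the paths from $i$ to a smaller node, in $H$ and in $G$ respectively. Apply Lemma 2 to $\log w_e$ on $H$. For each prime $p$, apply it also to the negatives of the $p$-adic valuations of the weights on $G$. This gives
$$\prod_{i=1}^m W_i=\Delta(H),\qquad\prod_{i=1}^m g_i=\gcd(G).$$
Thus $\delta_0=\prod_i(W_i/g_i)$ is an integer with $\delta_0\le\delta(G)$.

Divide with remainder to write $W_i=g_iM_i+r_i$, where $0\le r_i<g_i$. Put $K=M_1\cdots M_m$, so that
$$K\le\delta_0\le\delta(G)\le\lceil u_a\rceil.\tag{3}$$
An arc $e$ leaving $i\ge1$ is itself a path to a smaller node. Hence $g_i\mid w_e$ and $w_e\le W_i$, and therefore
$$w_e\le g_iM_i\qquad\text{for every arc }e\text{ leaving }i\ge1.\tag{4}$$
In particular, $M_i\ge1$. Also, $W_m$ is the largest weight of an arc leaving $m$, so $r_m=0$.

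We claim that, as $y$ ranges over the integer vectors satisfying
$$0\le\partial y(i)<g_iM_i\qquad(1\le i\le m),\tag{5}$$
the vector $\partial y$ takes at most $K$ values.

To see this, let $y$ be any integer vector with $\partial y(j)=0$ for all $j>i$, and let $q$ be a prime power dividing $g_i$. Let $U$ be the set of nodes joined to $i$ in $G$ by a path on which no weight is divisible by $q$, including $i$ itself. By the definition of $g_i$, no node of $U$ is smaller than $i$. Every arc with exactly one end in $U$ has weight divisible by $q$, so
$$\partial y(i)=\sum_{j\in U}\partial y(j)\equiv0\pmod q.$$
Hence $g_i\mid\partial y(i)$. Applied to differences, this shows that the excesses of an integer vector at the nodes above $i$ determine its excess at $i$ modulo $g_i$. Under (5), at most $M_i$ choices remain at $i$, and the claim follows.

**Step 3: the flow value exceeds the remainders by enough.** Let $\beta$ be the maximum, over all paths in $H$ from $m$ to $0$, of the least weight on the path. Then $0<\beta\le W_m$. We show that
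$$w_au_a-\sum_{i=1}^m r_i>w_aK-\beta.\tag{6}$$

Fix $i\ge1$ and a directed path $m=i_0,i_1,\dots,i_k=i$ in $H$, with arcs $e_1,\dots,e_k$. Put $L_j=\operatorname{lcm}(w_a,w_{e_1},\dots,w_{e_j})$. Going back from $i_j$ to $m$ and then across $a$ gives a path to $0$, so $g_{i_j}\mid L_j$. For $j<k$ we also have $g_{i_j}\mid w_{e_{j+1}}$, and so (4) gives
$$L_{j+1}\le L_j\,w_{e_{j+1}}/g_{i_j}\le L_jM_{i_j}.$$
It follows that $g_i\le L_k\le w_aK/M_i$. Expanding the product that defines $\delta_0$, we obtain
$$w_a\delta_0=w_a\prod_i\Big(M_i+\frac{r_i}{g_i}\Big)\ge w_aK+\sum_i\frac{r_i}{g_i}\cdot\frac{w_aK}{M_i}\ge w_aK+\sum_i r_i.$$

For (6), it now suffices to prove that $w_au_a>w_a\delta_0-\beta$. If $w_a\le\beta$, this follows from $u_a>\delta_0-1$. If $w_a>\beta$, take a spanning tree of $H$ of weight $\Delta(H)$. Its path from $m$ to $0$ contains an arc of weight at most $\beta$, and exchanging that arc for $a$ gives a heavier tree. Thus $\delta(G)\ge\delta_0+1$, and $u_a>\delta_0$. This proves (6).

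**Step 4: rounding.** We construct an integer vector $x$ such that
$$0\le x\le\lceil u\rceil,\qquad x_a=K,\qquad\partial x(i)<g_iM_i\quad(1\le i\le m).\tag{7}$$
No lower bound on the excesses is required. Until the end of this step we work in $H$, with the entry on $a$ set to zero.

Decompose the flow of $u$ on $H$ into flows along directed paths from $m$ to $0$. For $i=1,\dots,m-1$ in turn, select paths entering $i$ that carry $r_i$ units in total, splitting a path flow if necessary. If less than $r_i$ enters $i$, select all paths entering $i$. Delete the part before $i$ of each selected path.

A path shortened earlier starts below $i$, so every selected path starts at $m$. The deletion therefore changes only the excesses of $i$ and $m$. We obtain a vector $u'$ with $0\le u'\le u$ such that, for $0<i<m$,
$$\partial u'(i)=-r_i\quad\text{or}\quad u'\text{ vanishes on all arcs entering }i.\tag{8}$$
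Moreover, $\partial u'(m)\le-w_au_a+\sum_i r_i$. By (6), the number
$$\varepsilon=\max\{0,\ \partial u'(m)+w_aK\}$$
is less than $\beta$.

Now start with $x=u'$, and call $e$ *fractional* if $x_e\notin\mathbb Z$. To *push* $\lambda$ units along a path from $j$ to $i$ is to add $\lambda/w_e$ to $x_e$ on its forward arcs and subtract $\lambda/w_e$ on its backward arcs. This moves $\lambda$ units of excess from $j$ to $i$.

We push only along fractional arcs, and we stop no later than the moment one of them becomes integral. Thus $\lfloor u'\rfloor\le x\le\lceil u'\rceil$ throughout, and $\lambda$ is strictly less than every weight on the path. Pushing around cycles changes no excess, so we may assume that the fractional arcs form a forest $F$ on $\{0,\dots,m\}$. Arcs leave $F$ as they become integral.

Set $\eta=\varepsilon$ and carry out the following for $i=0,1,\dots,m$.

- **(a)** If $F$ joins $i$ to a node $j<i$, push from $j$ to $i$ until an arc becomes integral.
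- **(b)** Otherwise, if $i<m$, $\eta>0$ and $F$ joins $i$ to $m$, push from $m$ to $i$ until an arc becomes integral or $\eta$ units have been pushed. Subtract the amount pushed from $\eta$.

If neither case applies, do nothing.

By induction, after stage $i$ the nodes $0,\dots,i$ lie in distinct components of $F$. If in addition $i<m$ and $\eta>0$, none of these components contains $m$. Consequently, $x$ is integral after stage $m$, and (a) can occur at stage $m$ only if $\eta=0$.

Let $0<i<m$. The excess of $i$ can rise only at stage $i$, by the amount $\lambda$ of a single push. In case (a), the definition of $W_i$ gives $\lambda<W_i$. In case (b), arcs of $H$ heavier than $\lambda$ join $i$ to $m$. Such arcs also join $m$ to $0$, because $\lambda\le\varepsilon<\beta$. So again $\lambda<W_i$. The first alternative in (8) now gives $\partial x(i)<W_i-r_i=g_iM_i$. Under the second alternative, $x$ also vanishes on the arcs entering $i$, so $\partial x(i)\le0<g_iM_i$.

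Finally, consider the node $m$. Pushes of type (b) lower its excess by $\varepsilon-\eta$ in total. If $\eta>0$ at the end, there is no other change, and $\eta<\beta\le W_m$. If $\eta=0$, stage $m$ raises its excess by less than $W_m$. In both cases,
$$\partial x(m)<\partial u'(m)-\varepsilon+W_m\le g_mM_m-w_aK.$$
Setting $x_a=K$ and recalling (3), we obtain (7).

**Step 5: a walk in the box.** We construct integer vectors
$$0=y^0\le y^1\le\dots\le y^K\le x$$
that satisfy (5) and have $y^k_a=k$. To obtain $y^k$, start from $y=y^{k-1}$ and increase $y_a$ by one. Then, while some $i\ge1$ has $\partial y(i)\ge g_iM_i$, choose an arc $e$ leaving $i$ with $y_e<x_e$ and increase $y_e$ by one.

Such an arc exists. Otherwise $y$ and $x$ would agree on all arcs leaving $i$, so $y\le x$ would give $\partial y(i)\le\partial x(i)<g_iM_i$. By (4), the excesses of the nodes $1,\dots,m$ remain nonnegative. The process stops because $y$ increases and $y\le x$, and its final vector is $y^k$.

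By Step 2, there are $j<k$ with $\partial y^j=\partial y^k$. Then $h=y^k-y^j$ is an integer circulation with $h_a>0$ and $0\le h\le\lceil u\rceil$. □

*Proof of Theorem 1.* The bound (2) is the case $c=0$ of the second assertion. For that assertion, let $N=\{j:x_j^*=0\}$. The program (1) is feasible and bounded, and $c$ is rational, so an optimal solution exists. Choose an optimal solution $z$ that minimises $\sum_{j\in N}z_j$.

Suppose that $u=z-x^*$ satisfies $\|u\|_\infty>\delta(A)-1$, and take $h$ from Proposition 1. If $u_j>0$, then $h_j\le\lceil u_j\rceil\le z_j$. Otherwise $h_j\le0$. Hence $z-h\in P\cap\mathbb Z^n$.

For $j\in N$ we have $u_j\ge0$ and thus $h_j\ge0$. It follows that $x^*+\lambda h\in P$ for small $\lambda>0$, so $c^Th\ge0$ and $z-h$ is optimal too. Since $x^*$ is a vertex, the columns of $A$ outside $N$ are linearly independent. Therefore $h_j>0$ for some $j\in N$, which contradicts the choice of $z$. □

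## 3. Proof of Theorem 2

We keep the network $G$ associated with $A$ at the start of Section 2.

*Proof.* If the support of $h$ contains a loop, then $h$ is the unit vector of that loop. Adding the loop to a spanning tree gives a set $\tau$ for which $\rho^\tau$ is a nonzero integer multiple of $h$, and we are done.

Otherwise, let $G'$ be the subgraph formed by the support of $h$, with node set $V$. It is connected by the minimality of $h$, and strongly connected because it carries a positive circulation. Form $\widehat G$ by replacing each arc $e$ of $G'$ with $h_e$ parallel copies of weight $w_e$. By minimality, the only circulations on $\widehat G$ with entries in $\{0,1\}$ are $0$ and the all-ones vector $\mathbf 1$. Let $O_v$ be the set of arcs of $\widehat G$ leaving $v$, let $\mathbf 1_{O_v}$ be its indicator vector, and put $n_v=|O_v|\ge1$.

Consider the lattice $Z=\{s\in\mathbb Z^V:\sum_v s_v=0\}$. The excess vectors of integer vectors on $\widehat G$ form a sublattice $\Lambda$ of index $\gcd(G')$. Let $\Lambda_0\subset\Lambda$ be generated by the vectors $\partial\mathbf 1_{O_v}$, $v\in V$. These sum to zero, so any one of them can be omitted.

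Omit both the generator and the coordinate belonging to a node $v$. The directed matrix-tree theorem then gives
$$\kappa:=[Z:\Lambda_0]=\sum_T w(T)>0,\tag{9}$$
where $T$ runs over the spanning trees of $\widehat G$ directed towards $v$. In particular, this sum does not depend on $v$. We claim that
$$\prod_{v\in V}n_v\le[\Lambda:\Lambda_0]=\frac{\kappa}{\gcd(G')}.\tag{10}$$

Number the arcs of $O_v$ by $j=0,\dots,n_v-1$. For $\theta\in\mathbb Z^V$, let $x(\theta)$ have the entry $\lfloor(\theta_v+j)/n_v\rfloor$ on the $j$-th arc of $O_v$. The entries on $O_v$ are nondecreasing in $\theta_v$ and sum to $\theta_v$. Adding $n_v$ to $\theta_v$ adds $\mathbf 1_{O_v}$ to $x(\theta)$. To prove (10), it suffices to show that
$$\partial x(\theta)-\partial x(\theta')\in\Lambda_0\quad\Longrightarrow\quad\theta_v\equiv\theta'_v\pmod{n_v}\ \text{ for all }v.$$

By changing each $\theta_v$ by a multiple of $n_v$, we may assume that $y=x(\theta)-x(\theta')$ is a circulation. It remains one when we add an integer multiple of $(n_v)_{v\in V}$ to $\theta$. So we may also assume that
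$$0<\max_{v\in V}\frac{\theta_v-\theta'_v}{n_v}\le1.$$
Let $U=\{v:\theta_v>\theta'_v\}$. On arcs with tail in $U$, the entries of $y$ belong to $\{0,1\}$ and are not all zero. On the other arcs they are nonpositive.

The flow leaving $U$ equals the flow entering $U$, so $y$ vanishes on every arc with exactly one end in $U$. The restriction of $y$ to the arcs with tail in $U$ is therefore a nonzero $\{0,1\}$-circulation, and it must equal $\mathbf 1$. Thus $\theta_v-\theta'_v=n_v$ for every $v$, which proves (10).

Let $\mathcal S$ be the family of connected spanning subgraphs of $\widehat G$ in which exactly one arc leaves each node. By (10),
$$|\mathcal S|\le\kappa/\gcd(G').$$
Each $S\in\mathcal S$ has a unique cycle, and this cycle is directed. Define a circulation $q^S$ by $q^S_e=w(S)/w_e$ on the cycle and $q^S_e=0$ elsewhere.

Fix an arc $e$ with tail $v$. Deleting $e$ is a bijection from the members of $\mathcal S$ whose cycle contains $e$ to the spanning trees directed towards $v$. Hence (9) gives $\sum_{S\in\mathcal S}q^S=\kappa\mathbf 1$.

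Now identify the parallel copies again, adding their entries. No $S$ contains two copies of the same arc, so we may regard each $S$ as a subgraph of $G'$ and each $q^S$ as a vector on $G$. We obtain
$$h=\sum_{S\in\mathcal S}\frac{\gcd(G')}{\kappa}\cdot\frac{q^S}{\gcd(G')},\tag{11}$$
where the coefficients $\gcd(G')/\kappa$ sum to at most one.

Finally, take $R$ from Lemma 1. For each $S$, the set $\tau=S\cup R$ has $m+1$ arcs and forms a connected spanning subgraph of $G$ whose only cycle is that of $S$. The circulation $\rho^\tau$ is supported on this directed cycle, and there $|\rho^\tau_e|=w(\tau\setminus\{e\})/\gcd(G)$. Hence
$$\frac{w(R)}{\gcd(G)}\,q^S=\pm\rho^\tau\in\mathcal R(A).$$
Since $\gcd(G)\le w(R)\gcd(G')$, the vector $q^S/\gcd(G')$ lies on the segment from $0$ to this element of $\mathcal R(A)$. By (11), $h\in\operatorname{conv}(\{0\}\cup\mathcal R(A))$. The norm bound follows from $\|\rho^\tau\|_\infty\le\delta(A)$. □
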